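# Minimax Tracking and Acceleration in Stochastic Optimization with Smooth Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant-step stochastic gradient method lags behind a moving minimizer. This paper determines the smallest error achievable with one noisy gradient per round, for smooth strongly convex losses whose minimizers follow a path of Hölder smoothness $\beta>1/2$. We prove matching dimension-free upper and lower bounds on tracking error and dynamic regret. The optimal error is that of a local polynomial estimator whose window cannot be shorter than a time $\tau$. For translations of one loss with condition number $\kappa$, this time has order $\sqrt\kappa$ when $\beta>3/2$, $\sqrt{\kappa\log\kappa}$ when $\beta=3/2$, and $\kappa^{2/(2\beta+1)}$ when $\beta<3/2$. Full Nesterov acceleration therefore survives drift exactly when $\beta>3/2$. Changes in the shape of the loss at relative rate $\delta$ add $\kappa\min\{\delta,1\}$ to $\tau$. The optimal method combines momentum, polynomial extrapolation, and gradient averages on dyadic timescales.

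## 1 Introduction

Nonstationary stochastic optimization studies learning from losses that change while they are being minimized. In round $t$, the learner chooses a point $x_t$ and receives one noisy gradient of the current loss $f_t$. Its aim is to stay close to the minimizer $\theta_t$. A method that remembers $m$ rounds reduces the noise variance by a factor $m$, but relies on information that is $m$ rounds old.

Smoothness of the path makes old information more useful. On an isotropic quadratic, the lag of stochastic gradient descent (SGD) has terms of orders $m\dot\theta,m^2\ddot\theta,\ldots$, and extrapolation can cancel the leading ones. For smoothness $\beta$, drift size $\Delta$, noise variance $\sigma^2$, and curvature $\mu$, the resulting squared error has order

$$
\mathcal B_m=\Delta^2m^{2\beta}+\frac{\sigma^2}{\mu^2m}.\tag{1}
$$

Our goal is to find the memory lengths for which (1) remains achievable with general losses of condition number $\kappa$.

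Such losses reveal the minimizer only indirectly. Gradient descent needs about $\kappa$ rounds to locate even a fixed minimizer, and momentum reduces this to $\sqrt\kappa$. The acceleration argument compares function values in consecutive rounds. Both motion of the minimizer and changes in the shape of the loss disturb that comparison.

We quantify the two effects. Let $\delta$ bound the relative change per round of the loss, centered at its minimizer, and define

$$
\tau=\tau_0+\kappa\min\{\delta,1\},\qquad
\tau_0=\begin{cases}
\kappa^{2/(2\beta+1)},&1/2<\beta<3/2,\\
\sqrt{\kappa\log(e\kappa)},&\beta=3/2,\\
\sqrt\kappa,&\beta>3/2.
\end{cases}\tag{2}
$$

Up to constants depending only on $\beta$, the dimension-free minimax squared tracking error is

$$
\mathcal E=\Delta^2\tau^{2\beta}+\Delta^{2/(2\beta+1)}(\sigma/\mu)^{4\beta/(2\beta+1)}.\tag{3}
$$

The minimax dynamic regret per round has order $\mu\mathcal E$. The second term in (3) is the classical nonparametric rate, with no additional factor of $\kappa$. The first term is the cost of learning through gradients.

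For example, suppose that one fixed loss is translated by at most $\Delta$ per round, with negligible noise. The optimal tracking distance then has order $\kappa^{2/3}\Delta$. This lies strictly between the known lower bound $\sqrt\kappa\,\Delta$ and the distance $\kappa\Delta$ of gradient descent.

**Related work.** The noisy-gradient protocol is studied under a variation budget in [5]. For $\beta=1$, Cutler, Drusvyatskiy, and Harchaoui [8] show that SGD attains squared error $O(\kappa^2\Delta^2+(\Delta\sigma^2/\mu^2)^{2/3})$. Madden, Becker, and Dall'Anese [13] prove a noiseless lower bound of order $\kappa\Delta^2$. They attain it by querying a stale loss repeatedly, which the present protocol does not permit. Tracking bounds for standard momentum methods and Adam appear in [18, 19].

For smoother paths, recursive estimators attain the nonparametric rate from direct observations [11], and Romberg extrapolation treats autoregressions with $\beta\le2$ [16]. Regret bounds for higher-order variation [2, 3] and online nonparametric regression [12] identify the exponent of the horizon, with constants that depend on gradient or domain bounds. Prediction–correction methods [14, 20] and internal-model methods [4] also exploit regular motion. These results do not determine the optimal dependence on conditioning.

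Our upper bound uses the coupling view of acceleration [1, 7], the observer matrix of [9], and a sum of learners across scales, as in [22]. The lower bounds use chain constructions and random rotations [6, 17], and smoothed maxima [10]. Changing Laplacians obstruct acceleration in a related way in decentralized optimization [15].

**Notation.** Vector norms are Euclidean, and matrix inner products are Frobenius. The backward difference is $D\theta_t=\theta_t-\theta_{t-1}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\beta$.

## 2 Model and Assumptions

### 2.1 Protocol and Coordinates

Losses $f_t:\mathbb R^d\to\mathbb R$ are fixed in advance. In round $t=0,1,\ldots$, a possibly randomized algorithm chooses $x_t$ from its earlier observations and receives

$$g_t=\nabla f_t(x_t)+\xi_t.$$

We work in coordinates attached to the minimizer. The *tracking error* and the *shape* of the loss are

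$$e_t=x_t-\theta_t,\qquad \varphi_t(e)=f_t(\theta_t+e)-f_t(\theta_t).$$

The dynamic regret over $T$ rounds is $\sum_{t<T}\mathbb E\varphi_t(e_t)$.

### 2.2 Standing Assumptions

Fix $\beta>1/2$ and write $\beta=k+\nu$, where $k\ge0$ is an integer and $0<\nu\le1$.

**Assumption 1 (Curvature).** Each $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

**Assumption 2 (Noise).** Conditionally on the past and on $x_t$, the vector $\xi_t$ has mean zero and second moment at most $\sigma^2$.

**Assumption 3 (Smooth drift).** The path satisfies $\theta_t=0$ for $t\le0$. For some $\Delta>0$ and all integers $t,t'$,

$$\|D^k\theta_t-D^k\theta_{t'}\|\le\Delta|t-t'|^\nu.$$

For integer $\beta$, this inequality means $\|D^\beta\theta_t\|\le\Delta$. Starting the path at rest removes the initialization transient.

**Assumption 4 (Shape variation).** For all $t$ and $e$, we have $\varphi_{t+1}(e)\le(1+\delta)\varphi_t(e)$.

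Translations of one loss satisfy this condition with $\delta=0$. The value $\delta=\infty$ imposes no restriction. For quadratics, the condition bounds the relative growth of the Hessian in one round. An instance satisfying Assumptions 1–4 is *admissible*.

## 3 Extrapolation and Momentum

### 3.1 The Recursion

Let $r=k+2$, and index coordinates of $\mathbb R^r$ by $0,\ldots,r-1$. Let $b_0,\ldots,b_{r-1}$ be the standard basis, and let $N$ have ones on its first superdiagonal and zeros elsewhere. Define

$$W_{ij}=(-1)^{i+j}\binom{i+j}{i}.$$

This is the Gram matrix of the polynomials $(-u)^i/i!$ under the weight $e^{-u}$ on $(0,\infty)$, so it is positive definite. Pascal's rule gives the Lyapunov equation

$$N^\top W+WN+W=b_0b_0^\top.\tag{4}$$

The tuning parameter is a memory length $m$, taken to be a power of two. With the constant $K=K(\beta)\ge1$ from Appendix A, set

$$
\eta=\frac1m,\qquad \alpha=\min\Big\{1,\frac{m}{2K\kappa}\Big\},\qquad s=\frac{2K\alpha\eta}{\mu},
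$$

$$
F=(I-\eta N)^{-1},\qquad a=b_0+\frac{\eta(1-\alpha)}{\alpha}\,b_1.
$$

For the dyadic scales $P=1,2,4,\ldots,m/2$, put

$$
\gamma_P=P^{\beta-1/2}(\alpha+P^{-1}),\qquad \Gamma=\sum_P\gamma_P,\qquad s_P=\frac{s\gamma_P}{2\Gamma}.
$$

The state consists of $A_t\in\mathbb R^{r\times d}$ and $y_{t-1},w_t^P\in\mathbb R^d$, all initially zero. The recursion is

$$
\begin{aligned}
x_t&=(1-\alpha)y_{t-1}+\alpha A_t^\top a+\sum_Pw_t^P,\\
y_t&=x_t-sg_t,\\
w_{t+1}^P&=(1-P^{-1})(w_t^P-s_Pg_t),\\
A_{t+1}&=FA_t-\eta W^{-1}\Big[\frac2\mu\,a\,g_t^\top+b_0(A_t^\top b_0-x_t)^\top\Big].
\end{aligned}\tag{5}
$$

Each round uses one gradient and $O(d\log m)$ operations.

Row $j$ of $A_t$ estimates $m^j$ times the $j$th difference of a smoothed path. Multiplication by $F$ advances every polynomial of degree less than $r$ exactly, which removes the leading lag terms. The variables $w_t^P$ follow the remaining motion at scale $P$.

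### 3.2 Tracking Error and Dynamic Regret

**Theorem 1 (Achievable memory lengths).** *For every admissible instance, every power of two $m\ge4K\tau$, and every $T\ge1$, recursion (5) satisfies*

$$
\sup_t\mathbb E\|e_t\|^2\lesssim\mathcal B_m,\qquad
\frac1T\sum_{t<T}\mathbb E\varphi_t(e_t)\lesssim\mu\mathcal B_m.
$$

*Proof idea.* We compare consecutive losses after centering each at its own minimizer. Drift then enters the momentum inequality linearly. The matrix $A_t$ absorbs its smooth part. The remaining scales act like gradient noise of size $L\Delta\sum_PP^{\beta-3/2}$, and this sum changes behavior at $\beta=3/2$. Appendix A gives the complete proof.

## 4 Lower Bounds on the Memory Length

We next construct losses that conceal a displacement of order $\Delta m^\beta$ for $m$ rounds. Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{0\}$.

An *episode of length $m$* is a sequence $(f_t)_{t\in\mathbb Z}$ on some $\mathbb R^n$, $n\ge m$, that satisfies Assumptions 1, 3, and 4 with $\Delta/2$ in place of $\Delta$. We also require $\theta_t=0$ for $t\ge2m$, and

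$$x\in E_{t-1}\ \Longrightarrow\ \nabla f_t(x)\in E_t\qquad(1\le t\le m),\tag{6}$$

$$\operatorname{dist}(\theta_t,E_{t-1})\ge c\Delta m^\beta\qquad(m/2\le t\le m).\tag{7}$$

**Proposition 1 (From episodes to algorithms).** *Suppose that an episode of length $m$ exists, that $\sigma>0$, and that $T\ge2m+k$. In every sufficiently large dimension, each randomized algorithm has an admissible instance on which*

$$\frac1T\sum_{t<T}\mathbb E\|e_t\|^2\gtrsim\Delta^2m^{2\beta}.\tag{8}$$

*For deterministic algorithms, this also holds when $\sigma=0$.*

**Proposition 2 (Changing shape).** *For $\kappa\ge24$, there is an episode of quadratic losses with $m\le\tau$ and $m\asymp\sqrt\kappa+\kappa\min\{\delta,1\}$.*

**Proposition 3 (Rough translation).** *Let $\beta\le3/2$ and let $\kappa$ exceed a constant depending on $\beta$. There is an episode consisting of translations of one function, with $m\le\tau_0$ and $m\asymp\tau_0$.*

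*Proof idea.* The function is a smoothed maximum of $m+1$ pieces. In round $t$, a small rapid movement in coordinate $t$ activates piece $t$, whatever the learner does in the earlier coordinates. That piece has zero gradient in all later coordinates, although they carry a much larger displacement.

**Proposition 4 (Noise).** *Let $m=\max\{1,\lfloor(\sigma/(\mu\Delta))^{2/(2\beta+1)}\rfloor\}$ and $T\ge2m+k$. In every dimension, each randomized algorithm has an admissible instance satisfying (8).*

Appendix B proves all four propositions.

## 5 The Minimax Rate

**Theorem 2 (Minimax tracking).** *Let $\beta>1/2$, $\sigma>0$, and $m_\star=\tau+(\sigma/(\mu\Delta))^{2/(2\beta+1)}$. For every $T\ge2m_\star+k$,*

$$
\sup_d\ \inf\ \sup\ \frac1T\sum_{t<T}\mathbb E\|e_t\|^2\asymp\mathcal E,\qquad
\sup_d\ \inf\ \sup\ \frac1T\sum_{t<T}\mathbb E\varphi_t(e_t)\asymp\mu\mathcal E.
$$

*The infimum is over randomized algorithms, and the inner supremum is over admissible instances on $\mathbb R^d$. The same conclusions hold for deterministic algorithms when $\sigma=0$.*

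*Proof.* We have $\mathcal E\asymp\Delta^2m_\star^{2\beta}$. Theorem 1, with a power of two in $[4Km_\star,8Km_\star)$, gives both upper bounds.

The lengths supplied by Propositions 2–4 are at most $m_\star$, and the largest available one has order $m_\star$. If $\kappa$ is too small for Proposition 2 or 3, then $\tau\lesssim1$ and Proposition 4 suffices. Thus (8) gives the tracking lower bound. The regret lower bound follows from $\varphi_t(e)\ge\mu\|e\|^2/2$. ∎

For translations with negligible noise, the optimal distances at orders $\beta=1,2,3$ are $\kappa^{2/3}\Delta$, $\kappa\Delta$, and $\kappa^{3/2}\Delta$. With unrestricted shapes they are $\kappa\Delta$, $\kappa^2\Delta$, and $\kappa^3\Delta$. Shape variation does not affect the rate as long as $\delta\lesssim\tau_0/\kappa$.

## 6 Conclusion

One noisy gradient per round suffices to attain the local polynomial error (1) for every memory length above a constant multiple of $\tau$. In high dimension, no method improves on the best such length. The time $\tau$ separates the cost of a rough path from the cost of a changing shape. Our method is tuned using the problem parameters. Adaptation to unknown parameters, sharp rates in a fixed dimension, and the range $\beta\le1/2$ are not treated here.

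## Appendix A. Proof of the upper bound

### A.1 Decomposition of the Path

**Lemma 1 (Dyadic decomposition).** *Under Assumption 3, we can write $\theta=\bar\theta+\sum_P\theta^P$, where all sequences vanish for $t\le0$ and*

$$
\|D^r\bar\theta_t\|\lesssim\Delta m^{\beta-r},\qquad
\|D^j\theta_t^P\|\lesssim\Delta P^{\beta-j}\quad(j=0,1,2).
$$

*In particular, $\|\theta_t-\bar\theta_t\|\lesssim\Delta m^\beta$.*

*Proof.* A filter is a polynomial in the backward shift $\mathsf S=1-D$. Write $\|\cdot\|_1$ for the sum of the absolute values of its coefficients. If a filter $\mathsf Q$ has degree at most $h$ and is divisible by $D^r$, then

$$\|(\mathsf Q\theta)_t\|\le\|\mathsf Q\|_1\Delta h^\beta.\tag{9}$$

To see this, let $\pi$ be the polynomial of degree at most $k$ that interpolates $\theta$ at $t-k,\ldots,t$. The differences of $\theta-\pi$ of orders $0,\ldots,k$ vanish at $t$. Its $k$th difference has norm at most $\Delta h^\nu$ on $[t-h,t]$. Summing $k$ times gives $\|\theta-\pi\|\le\Delta h^\beta$ on this interval. Since $\mathsf Q\pi=0$, (9) follows.

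Define

$$\mathsf M_P=P^{-1}\sum_{i=0}^{P-1}\mathsf S^i,\qquad \mathsf R_P=1-(1-\mathsf M_P^r)^r.$$

Then $\mathsf R_1=1$, the degree of $\mathsf R_P$ is at most $r^2P$, and $D^r$ divides $1-\mathsf R_P$. Moreover, $\mathsf R_P$ is the product of $\mathsf M_P^r$ and a filter of norm at most $2^r$. Since $\|D\mathsf M_P\|_1=2/P$, we obtain $\|D^j\mathsf R_P\|_1\lesssim P^{-j}$ for $j\le r$.

Set $\bar\theta=\mathsf R_m\theta$ and $\theta^P=(\mathsf R_P-\mathsf R_{2P})\theta$. Applying (9) to $D^r\mathsf R_m$ and $D^j(\mathsf R_P-\mathsf R_{2P})$ proves the bounds. ∎

### A.2 Proof of Theorem 1

We derive one inequality for each part of the state. Their cross terms cancel in a weighted sum.

**Step 1: Check the parameters.** Since $m\ge4K\tau$ and $\tau\ge\sqrt\kappa$,

$$K\eta\le1/2,\qquad \eta\le\alpha,\qquad s\le1/L.$$

If $\alpha<1$, then $\alpha\ge2\min\{\delta,1\}$, so $\alpha\ge2\delta$. Whether or not $\alpha=1$, it follows that

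$$(1-\alpha)\varphi_t\le(1-\alpha/2)\varphi_{t-1}.\tag{10}$$

We also claim that

$$\Gamma\lesssim\alpha m^{\beta-1/2}.\tag{11}$$

Because $\beta>1/2$, we have $\sum_PP^{\beta-1/2}\lesssim m^{\beta-1/2}$. This proves (11) when $\alpha=1$. Otherwise $\alpha=m/(2K\kappa)$, and it remains to check

$$\kappa\sum_PP^{\beta-3/2}\lesssim m^{\beta+1/2}.$$

In the three cases of (2), the sum is respectively $O(1)$, $\log_2m$, and $O(m^{\beta-3/2})$. The first and third cases follow directly from $m\ge\tau_0$. In the second case, $m^2/\log(em)$ is increasing and $\tau_0\le\kappa$. Hence $m^2/\log(em)\ge\tau_0^2/\log(e\tau_0)\ge\kappa$, as required.

**Step 2: Derive the momentum inequality.** Let $A_t^\star$ have rows $\eta^{-j}(D^j\bar\theta_t)^\top$, for $0\le j<r$. Define

$$
Z_t=A_t-A_t^\star,\quad
\rho_t^P=\theta_t^P-(1-\alpha)\theta_{t-1}^P,\quad
u_t^P=w_t^P-\rho_t^P,\quad
u_t=\sum_Pu_t^P,
$$

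and put $\hat y_t=y_t-\theta_t$. The choice of $a$ gives $\alpha(A_t^\star)^\top a=\bar\theta_t-(1-\alpha)\bar\theta_{t-1}$. The first line of (5) therefore becomes

$$e_t-(1-\alpha)\hat y_{t-1}=\alpha Z_t^\top a+u_t.\tag{12}$$

Write $\nabla_t=\nabla\varphi_t(e_t)$ and $Y_t=\varphi_t(\hat y_t)$, with $Y_{-1}=0$. Convexity and strong convexity give

$$
\varphi_t(e_t)\le\varphi_t(\hat y_{t-1})+\langle\nabla_t,e_t-\hat y_{t-1}\rangle,\qquad
\varphi_t(e_t)\le\langle\nabla_t,e_t\rangle-\frac\mu2\|e_t\|^2.
$$

Since $\hat y_t=e_t-sg_t$ and $sL\le1$, smoothness gives

$$\mathbb EY_t\le\mathbb E\varphi_t(e_t)-\frac s2\mathbb E\|\nabla_t\|^2+\frac{s\sigma^2}2.$$

Combine the first two inequalities with weights $1-\alpha$ and $\alpha$, and use (10) and (12). The variables $Z_t$ and $u_t$ are determined before $\xi_t$, so we may replace $\nabla_t$ by $g_t$ in their expected inner products. With

$$J_t=\langle g_t,Z_t^\top a\rangle-\frac\mu2\|e_t\|^2,$$

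the result is

$$
\mathbb EY_t\le\Big(1-\frac\alpha2\Big)\mathbb EY_{t-1}+\alpha\mathbb EJ_t+\mathbb E\langle g_t,u_t\rangle-\frac s2\mathbb E\|\nabla_t\|^2+\frac{s\sigma^2}2.\tag{13}
$$

**Step 3: Control the dyadic variables.** Since $\rho^P=\alpha\theta^P+(1-\alpha)D\theta^P$, Lemma 1 gives

$$\|\rho_t^P\|+P\|D\rho_{t+1}^P\|\lesssim\Delta\sqrt P\,\gamma_P.$$

The update can be written as

$$u_{t+1}^P=(1-P^{-1})(u_t^P-s_Pg_t)-P^{-1}(\rho_t^P+PD\rho_{t+1}^P).$$

Convexity of the squared norm yields

$$\|u_{t+1}^P\|^2\le(1-P^{-1})\|u_t^P-s_Pg_t\|^2+C\Delta^2\gamma_P^2.$$

Set $U_t=\sum_P\|u_t^P\|^2/(2s_P)$. We have $(1+\eta)(1-P^{-1})\le1$, $\sum_Ps_P=s/2$, and $\sum_P\gamma_P^2/s_P=2\Gamma^2/s$. Consequently,

$$(1+\eta)U_{t+1}\le U_t-\langle g_t,u_t\rangle+\frac s4\|g_t\|^2+\frac{C\Delta^2\Gamma^2}{s}.\tag{14}$$

**Step 4: Control the polynomial state.** Comparing rows shows that

$$(I-\eta N)A_{t+1}^\star=A_t^\star+\eta^{1-r}b_{r-1}(D^r\bar\theta_{t+1})^\top.$$

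Put $v_t=A_t^\top b_0-x_t$ and $H_t=2ag_t^\top/\mu+b_0v_t^\top$. By Lemma 1,

$$Z_{t+1}+R_t=FZ_t-\eta W^{-1}H_t,\qquad \|R_t\|\lesssim\eta\Delta m^\beta.$$

Write $\|Z\|_W^2=\operatorname{tr}(Z^\top WZ)$ and $V_t=\|Z_t\|_W^2$. Whenever $\eta\le\alpha\le1$, we have $\|a\|\le2$ and $F=I+\eta N+O(\eta^2)$. Expanding the square and using (4) gives

$$
\begin{aligned}
\|Z_{t+1}+R_t\|_W^2\le{}&(1-\eta)V_t+\eta\|Z_t^\top b_0\|^2-2\eta\langle Z_t,H_t\rangle\\
&+K\eta^2\big(V_t+\|v_t\|^2+\|g_t\|^2/\mu^2\big).
\end{aligned}
$$

The constant $K\ge1$ depends only on $r$. This is the constant used in Section 3.

Since $Z_t^\top b_0=v_t+x_t-\bar\theta_t$,

$$
\begin{aligned}
\|Z_t^\top b_0\|^2-2\langle Z_t,H_t\rangle
&=\|x_t-\bar\theta_t\|^2-\|v_t\|^2-\frac4\mu\langle g_t,Z_t^\top a\rangle\\
&\le-\frac4\mu J_t-\|v_t\|^2+C\Delta^2m^{2\beta}.
\end{aligned}
$$

The last step uses $\|x_t-\bar\theta_t\|^2\le2\|e_t\|^2+2\|\theta_t-\bar\theta_t\|^2$. Young's inequality also gives

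$$\|Z_{t+1}+R_t\|_W^2\ge(1-\eta/4)V_{t+1}-4\|R_t\|_W^2/\eta.$$

Using $K\eta\le1/2$, we conclude that

$$
\Big(1-\frac\eta4\Big)V_{t+1}\le\Big(1-\frac\eta2\Big)V_t-\frac{4\eta}\mu J_t+\frac{K\eta^2}{\mu^2}\|g_t\|^2+C\eta\Delta^2m^{2\beta}.\tag{15}
$$

**Step 5: Combine the inequalities.** Define

$$
\Phi_t=\mathbb E\Big[\Big(1-\frac\eta4\Big)V_{t+1}+\frac{4\eta}{\alpha\mu}\big(Y_t+(1+\eta)U_{t+1}\big)\Big].
$$

The initialization gives $\Phi_{-1}=0$. Take expectations and add $4\eta/(\alpha\mu)$ times (13) and (14) to (15). The terms containing $J_t$ and $\langle g_t,u_t\rangle$ cancel.

After using $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla_t\|^2+\sigma^2$, the coefficient of $\mathbb E\|\nabla_t\|^2$ on the right is $-K\eta^2/\mu^2$. The noise contributes $7K\eta^2\sigma^2/\mu^2$. By (11), the last term of (14) contributes $O(\Delta^2\Gamma^2/\alpha^2)=O(\eta\Delta^2m^{2\beta})$. Finally,

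$$1-\eta/2\le(1-\eta/4)^2,\qquad 1\le(1-\eta/4)(1+\eta),\qquad 1-\alpha/2\le1-\eta/4-\alpha/4.$$

These estimates give

$$
\Phi_t+\frac\eta\mu\mathbb EY_{t-1}+\frac{K\eta^2}{\mu^2}\mathbb E\|\nabla_t\|^2\le\Big(1-\frac\eta4\Big)\Phi_{t-1}+C\eta\mathcal B_m.\tag{16}
$$

**Step 6: Recover the two error bounds.** Inequality (16) implies $\Phi_t\lesssim\mathcal B_m$ and $\eta^2\mathbb E\|g_t\|^2/\mu^2\lesssim\mathcal B_m$. Cauchy–Schwarz gives $\|u_t\|^2\le sU_t$. Hence each of $\alpha Z_t^\top a$, $u_t$, and $sg_t$ has $L^2$ norm at most $C\alpha\sqrt{\mathcal B_m}$. By (12),

$$\|\hat y_t\|_{L^2}\le(1-\alpha)\|\hat y_{t-1}\|_{L^2}+C\alpha\sqrt{\mathcal B_m}.$$

Thus $\hat y_t$ and $e_t=\hat y_t+sg_t$ have second moments $O(\mathcal B_m)$.

For regret, convexity gives $\mathbb E\varphi_t(e_t)\le\mathbb EY_t+s\mathbb E\|\nabla_t\|^2$, where $s\le2K\eta/\mu$. Summing (16) over $0\le t\le T$ and multiplying by $2\mu/\eta$ yields $\sum_{t<T}\mathbb E\varphi_t(e_t)\lesssim T\mu\mathcal B_m$. ∎

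## Appendix B. Proofs of the lower bounds

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is supported in $[0,2]$, convex on $(-\infty,1]$, and positive on $(0,1]$. It is nondecreasing on $(-\infty,1]$, and $\chi'(1/2)>0$.

Suppose that a vector-valued function $\psi$ of real time satisfies $\|\psi^{(j)}\|\lesssim P^{\beta-j}$ for $j=k,k+1$. Then

$$
\|\psi^{(k)}(u)-\psi^{(k)}(u')\|\lesssim P^\nu\min\{1,|u-u'|/P\}\le|u-u'|^\nu.\tag{17}
$$

The difference $D^k\psi$ is an average of translates of $\psi^{(k)}$, so it obeys the same bound. In particular, for a small constant $c_0\le1$, the sequence

$$\zeta_t=c_0\Delta m^\beta\chi(t/m)\tag{18}$$

satisfies Assumption 3 with constant $\Delta/2$.

### B.1 Proof of Proposition 1

**Step 1: Repeat the episode.** Place $\lfloor T/(2m+k)\rfloor$ copies in orthogonal coordinate blocks, starting one copy every $2m+k$ rounds. Let $f_t$ now denote the sum of their losses, on a space $\mathbb R^{\bar n}$. Assumptions 1 and 4 are preserved. The $k$th differences of the component paths have disjoint time supports, so Assumption 3 holds with constant $\Delta$.

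Define nested subspaces $\mathcal V_t$ block by block. A block at local time $j$ contributes $\{0\}$ if $j\le0$, its space $E_j$ if $1\le j\le m$, and the entire block if $j>m$. By (6), $\nabla f_t$ maps $\mathcal V_{t-1}$ into $\mathcal V_t$. By (7),

$$S:=\sum_{t<T}\operatorname{dist}(\theta_t,\mathcal V_{t-1})^2\gtrsim T\Delta^2m^{2\beta}.$$

**Step 2: Rotate the instance.** Let $O$ be uniformly distributed among $d\times\bar n$ matrices with orthonormal columns. Use the losses

$$f_t(O^\top x)+\frac\mu2\|x-OO^\top x\|^2$$

and independent noise $\xi_t\sim\mathcal N(0,\sigma^2I/d)$. For every $O$, this instance is admissible and has minimizers $O\theta_t$. Its responses are

$$g_t=\mu x_t+Oh_t(O^\top x_t)+\xi_t,\qquad h_t(v)=\nabla f_t(v)-\mu v.$$

The map $h_t$ is $L$-Lipschitz and sends $\mathcal V_{t-1}$ into $\mathcal V_t$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$, and set

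$$\omega_t=\|(I-\Pi_{t-1})O^\top x_t\|.$$

Write $\mathbb P$ for the true law. Let $\mathbb Q$ be the law obtained by replacing $h_t(O^\top x_t)$ with $h_t(\Pi_{t-1}O^\top x_t)$ in every response.

Under $\mathbb Q$, the query $x_t$ depends on $O$ only through $O\Pi_{t-1}$. Conditionally on these columns and on $x_t$, each remaining column is uniform on the unit sphere of a space of dimension at least $d-\bar n$. Spherical concentration and a union bound give, for $R,\epsilon>0$,

$$\mathbb Q(\|x_t\|\le R,\ \omega_t>\epsilon)\le2\bar n\exp\Big(-\frac{(d-\bar n)\epsilon^2}{2\bar nR^2}\Big).$$

**Step 3: Return to the true law.** Take $R=\sqrt S+\max_{t<T}\|\theta_t\|$. Choose positive numbers $\epsilon_0,\ldots,\epsilon_{T-1}$, independent of $d$, such that

$$\frac{L^2}{\sigma^2}\sum_{j<t}\epsilon_j^2\le\frac{\epsilon_t^2}{4\bar nR^2}\qquad(t<T).$$

These conditions are invariant under a common rescaling. We may therefore also require

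$$\sum_{t<T}\big(\operatorname{dist}(\theta_t,\mathcal V_{t-1})-\epsilon_t\big)_+^2\ge S/2.$$

Let $\mathcal A_t$ be the event that $\|x_t\|\le R$, $\omega_t>\epsilon_t$, and $\omega_j\le\epsilon_j$ for every $j<t$. Given $O$, the past, and $x_j$, the two laws of $g_j$ are Gaussian with means at distance at most $L\omega_j$. Their likelihood ratio has conditional second moment at most $\exp(dL^2\omega_j^2/\sigma^2)$ under $\mathbb Q$. Successive conditioning and Cauchy–Schwarz give

$$\mathbb P(\mathcal A_t)^2\le\exp\Big(\frac{dL^2}{\sigma^2}\sum_{j<t}\epsilon_j^2\Big)\,\mathbb Q(\mathcal A_t).$$

The right side tends to zero as $d\to\infty$, uniformly over algorithms.

Outside $\bigcup_t\mathcal A_t$, either some query has norm greater than $R$, or $\omega_t\le\epsilon_t$ for all $t$. In both cases, $\sum_{t<T}\|x_t-O\theta_t\|^2\ge S/2$. The expected sum is thus at least $S/4$ for large $d$, and some fixed $O$ attains this bound.

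For a deterministic algorithm with $\sigma=0$, take $d\ge\bar n+T$. In round $t$, choose the columns corresponding to $\mathcal V_t\ominus\mathcal V_{t-1}$ orthogonal to all earlier columns and to $x_0,\ldots,x_t$. Choose any remaining columns in the same way at the end. Then $\omega_t=0$ for every $t$, and the total error is at least $S$. ∎

### B.2 Proof of Proposition 2

Write vectors in $\mathbb R^{m+1}$ as $z=(z_1,\ldots,z_m,z_*)$. Put $p=z_*/\sqrt m$, and use the conventions $z_0=0$ and $z_{m+1}=p$. With $\epsilon=\min\{\delta,1\}/64$, define

$$
Q_t(z)=\sum_{i=0}^m(z_{i+1}-z_i)^2+\epsilon^2\sum_{i=1}^{t-1}z_i^2+\epsilon^2\sum_{i=t}^m(z_i-p)^2\qquad(1\le t\le m).
$$

Set $Q_t=Q_1$ for $t<1$ and $Q_t=Q_m$ for $t>m$. Bounding each square gives $Q_t(z)\le6\|z\|^2$.

Let $M=\max_{0\le i\le m+1}|z_i|$. Cauchy–Schwarz gives $M^2\le2mQ_t$. If $\epsilon>0$ and $i<t\le m$, then also

$$
z_i^2=\sum_{j=1}^i(z_j-z_{j-1})(z_j+z_{j-1})
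\le2\Big(\sum_{j=1}^i(z_j-z_{j-1})^2\Big)^{1/2}\Big(\sum_{j=1}^iz_j^2\Big)^{1/2}\le\frac{Q_t}\epsilon.
$$

Summing from the other endpoint gives $(z_i-p)^2\le Q_t/\epsilon$ for $i\ge t$. Together with $(z_t-z_{t-1})^2\le Q_t$, these bounds imply $|p|\le3\sqrt{Q_t/\epsilon}$. Consequently,

$$M^2\le\min\{2m,16/\epsilon\}\,Q_t,\qquad \|z\|^2\le2mM^2.$$

Take $\varphi_t=LQ_t/12$ and

$$m=\big\lfloor\max\{\sqrt{\kappa/24},\ \epsilon\kappa/192\}\big\rfloor.$$

Then $12m\min\{2m,16/\epsilon\}\le\kappa$, which proves Assumption 1. Assumption 4 follows from

$$|Q_{t+1}-Q_t|\le4\epsilon^2M^2\le64\epsilon Q_t.$$

Let $\theta_t=\zeta_t(1,\ldots,1,\sqrt m)/\sqrt{2m}$, with $\zeta_t$ from (18), and set $f_t(x)=\varphi_t(x-\theta_t)$. The last coordinate of $\theta_t$ proves (7).

If $1\le t\le m$ and $x\in E_{t-1}$, then $z=x-\theta_t$ satisfies $z_i=p$ for all $i\ge t$. Every square in $Q_t$ that involves a coordinate after $t$ therefore vanishes, as does its gradient. This proves (6). ∎

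### B.3 Proof of Proposition 3

**Step 1: Construct the path.** Let $m$ be a power of two and $n=2m$. Take $\mathcal P=\{1,m\}$ if $\beta<3/2$, and $\mathcal P=\{1,2,4,\ldots,m\}$ if $\beta=3/2$. Define

$$
h(v)=\sum_{P\in\mathcal P}P^{\beta-1/2}\chi\Big(1+\frac v{2P}\Big),\qquad
\theta_{t,i}=c_1\Delta\,\chi(t/m)\,h(t-i)\quad(1\le i\le n).
$$

At any real time, the summand at scale $P$ involves $O(P)$ coordinates. Its $j$th time derivative therefore has norm $O(c_1\Delta P^{\beta-j})$.

For $\beta<3/2$, apply (17) to the two summands. For $\beta=3/2$, use the first bound in (17) and

$$\sum_{P\in\mathcal P}P^{1/2}\min\{1,v/P\}\lesssim v^{1/2}\qquad(v\ge1).$$

In both cases, a small $c_1$ gives Assumption 3 with constant $\Delta/2$. For $m/2\le t\le m$, each of the coordinates $t,\ldots,t+m-1$ is at least $c_1\Delta\chi(1/2)^2m^{\beta-1/2}$. This proves (7).

The function $h$ is convex and nondecreasing on $(-\infty,0]$. Thus $\theta_{l,i}$ is nondecreasing in $l$ for $0\le l\le\min\{i,m\}$. Moreover, for $j\le m$ and $0\le t\le l\le\min\{i,j\}$,

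$$\theta_{l,i}\le\theta_{j,j},\qquad \theta_{l,i}-\theta_{t,i}\le\theta_{j,j}-\theta_{t,j}.\tag{19}$$

To verify the second inequality, divide its left side by $c_1\Delta$ and write it as

$$\big[\chi(l/m)-\chi(t/m)\big]h(l-i)+\chi(t/m)\big[h(l-i)-h(t-i)\big].$$

By monotonicity and convexity, neither term decreases when both $l$ and $i$ are replaced by $j$.

Finally, $h(0)\lesssim m^{\beta-1/2}$ and $h(0)-h(-1)\gtrsim\sum_{P\in\mathcal P}P^{\beta-3/2}$. The last sum is at least $1$, and equals $1+\log_2m$ when $\beta=3/2$. Let $m$ be the largest power of two below $c_2\tau_0$. For a small constant $c_2$ and sufficiently large $\kappa$, we obtain

$$\kappa\,[h(0)-h(-1)]\ge24m\,h(0).\tag{20}$$

**Step 2: Construct one convex function.** Put $\lambda=2\mu$. For $1\le t\le m$, let

$$q_t=\tfrac12(\theta_{t-1,t}+\theta_{t,t}),\qquad G_t=2n\lambda\theta_{t,t}.$$

For $0\le t\le m$ and $1\le i\le n$, define convex scalar functions

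$$
\ell_{t,i}(v)=\begin{cases}
\lambda\theta_{t,i}(\theta_{t,i}-v),&t<i,\\
G_t(v-q_t),&t=i,\\
\max_{0\le l\le i}\ell_{l,i}(v),&t>i.
\end{cases}
$$

Set

$$\Psi_t(v)=\frac\lambda2\|v\|^2+\sum_{i=1}^n\ell_{t,i}(v_i),\qquad \Psi=\max_{0\le t\le m}\Psi_t.$$

We claim that

$$v_t\ge q_t\ \text{ and }\ v_i=\theta_{t,i}\text{ for all }i>t\quad\Longrightarrow\quad\Psi(v)=\Psi_t(v),\tag{21}$$

where the first condition is omitted for $t=0$.

First consider coordinates $i\le t$. Here $\ell_{t,i}(v_i)=\max_{l\le i}\ell_{l,i}(v_i)$. For $i<t$, this is the definition. For $i=t$, the inequalities $v_t\ge q_t\ge\theta_{l,t}$, $l<t$, give $\ell_{l,t}(v_t)\le0\le\ell_{t,t}(v_t)$. Hence $\ell_{j,i}(v_i)\le\ell_{t,i}(v_i)$ for every $j$ and every $i\le t$.

For $i>t$, we have $\ell_{t,i}(v_i)=0$. It remains to show that $\sum_{i>t}\ell_{j,i}(v_i)\le0$. If $j<t$, every term is nonpositive by monotonicity. If $j>t$, put

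$$X=\lambda\theta_{j,j}(\theta_{j,j}-\theta_{t,j})\ge0.$$

Since $q_j-\theta_{t,j}\ge(\theta_{j,j}-\theta_{t,j})/2$, the term $i=j$ is at most $-nX$. Every other term is a maximum of values of the forms

$$G_i(\theta_{t,i}-q_i)\qquad\text{and}\qquad\lambda\theta_{l,i}(\theta_{l,i}-\theta_{t,i}),\quad l\le\min\{j,i-1\}.$$

The first is nonpositive. The second is nonpositive for $l\le t$, and at most $X$ otherwise, by (19). The sum is therefore nonpositive, which proves (21).

Taking $t=0$ gives $\Psi(0)=0$. Since $\Psi\ge\Psi_0=\lambda\|\cdot\|^2/2$, the minimizer of $\Psi$ is zero.

**Step 3: Smooth and translate.** Let

$$\widehat\Psi(z)=\min_v\Big\{\Psi(v)+\frac L2\|z-v\|^2\Big\},\qquad f_t(x)=\widehat\Psi(\theta_t-x).$$

The Moreau envelope $\widehat\Psi$ has minimizer zero and an $L$-Lipschitz gradient. It is strongly convex with constant $\lambda L/(\lambda+L)$, which is at least $\mu$ for $\kappa\ge2$. Its gradient at $z$ is $L(z-v)$, where $v$ attains the minimum. Assumption 1 therefore holds, and Assumption 4 holds with $\delta=0$.

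Fix $1\le t\le m$ and $x\in E_{t-1}$, and put $z=\theta_t-x$. Let $v$ minimize the separable function $\Psi_t(v)+L\|z-v\|^2/2$. For $i>t$, its optimality condition gives $v_i=z_i=\theta_{t,i}$. In coordinate $t$, we have $v_t\ge q_t$ provided that

$$\lambda q_t+G_t\le L(\theta_{t,t}-q_t).$$

The left side is at most $12m\mu\theta_{t,t}$. The right side is at least $\frac L2\theta_{t,t}[1-h(-1)/h(0)]$. Hence (20) verifies the condition.

By (21), $\Psi(v)=\Psi_t(v)$. Because $\Psi\ge\Psi_t$ everywhere, this same $v$ attains the minimum defining $\widehat\Psi(z)$. Thus $\nabla f_t(x)=-L(z-v)\in E_t$, which proves (6). ∎

### B.4 Proof of Proposition 4

We use the standard two-point argument [21]. Take $f_t(x)=\mu\|x-\theta_t\|^2/2$. Both the path and the independent $\mathcal N(0,\sigma^2)$ noise lie in the first coordinate. Start a copy of (18) every $2m+k$ rounds, with an independent uniform sign for each copy. As in Appendix B.1, every resulting path is admissible.

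Observing $g_t$ is equivalent to observing $x_t-g_t/\mu=\theta_t-\xi_t/\mu$. Consider local time $t\in[m/2,m]$ in one copy, and condition on all other signs. If $m=1$, earlier observations do not depend on the remaining sign. Otherwise, their two laws have Kullback–Leibler divergence

$$\frac{2\mu^2}{\sigma^2}\sum_{j<t}\zeta_j^2\le\frac{2\mu^2\Delta^2m^{2\beta+1}}{\sigma^2}\le2.$$

The Bretagnolle–Huber inequality states that every test between two laws with divergence $\mathrm{KL}$ has average error probability at least $e^{-\mathrm{KL}}/4$. Apply it to the sign of the first coordinate of the query. The expected squared error is then at least $e^{-2}\zeta_t^2/4\gtrsim\Delta^2m^{2\beta}$.

These rounds form a constant fraction of the horizon. Averaging over them and then fixing the signs proves (8). ∎
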